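# The Price of Symmetry in Algorithmic Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bousquet and Elisseeff stated their generalization bounds for deterministic, symmetric algorithms, and proposed modifying other algorithms to make them stable. We show that, under these two conventions, a general-purpose modification must be exponentially expensive.

Given $m\ge 4k/\beta$ examples, a black box that works from $k$ examples can be made $\beta$-stable with one randomized call, or with $\lceil1/\beta\rceil$ order-dependent calls. Suppose that the domain is infinite and that $\beta$ is below an absolute constant. Then a deterministic symmetric procedure that preserves the reliable outputs of the box needs $(cm/(k\ln(m/k)))^{k/2}$ calls. For fixed $\beta$ and $m/k\to\infty$, the optimal number is $\binom mk^{1/2+o(1)}$. For non-adaptive procedures and fixed $k$, it is $\min\{m,\sqrt m/\beta\}^k$ up to logarithmic factors.

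We also give a class of VC dimension $d$ on which, for fixed small $\beta$, accurate, symmetric and stable convex ensembles need $\Omega(2^d)$ members at every sample size. This dependence on $d$ is optimal. Without symmetry, $\lceil1/\beta\rceil$ members suffice.

## 1 Introduction

Bousquet and Elisseeff [5] proved that an algorithm generalizes well if replacing one of its $m$ examples changes its loss by at most a small amount $\beta$. Their exponential bound tends to zero when $\beta=o(m^{-1/2})$. The optimal form of this bound is now known [7, 15]. We take up another question raised in [5], that of modifying a given algorithm so that it becomes stable. The framework of [5] requires the result to be deterministic and *symmetric*, that is, independent of the order of the examples.

Three general modifications are known for an algorithm that needs $k$ examples.

- Run it once on a random subsample. This is not deterministic.
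- Average its outputs on $\lceil1/\beta\rceil$ disjoint blocks of the sample. This is not symmetric. Sorting the sample first restores symmetry but can destroy stability, since one replacement may shift every block.
- Average its outputs on all $\binom mk$ subsamples. This is *complete subbagging*. It meets every requirement, at a very high cost.

We prove that much of this cost is unavoidable. Every deterministic symmetric method needs roughly the square root of $\binom mk$ calls. For fixed $k$ and $\beta\le m^{-1/2}$, a non-adaptive method needs $\binom mk$ calls up to logarithmic factors, however it combines the answers. Thus complete subbagging is essentially the best non-adaptive method wherever the exponential bound of [5] converges. For larger $\beta$ we construct a cheaper method that matches our lower bound. We also show that an exponential cost persists for ensembles over a known hypothesis class, with no black box involved.

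The stabilizing effect of subsampling and bagging is studied in [3, 8, 16, 17], and averages over part of the subsamples are known as incomplete U-statistics [4]. Dagan and Feldman [6] found the sample complexity of stable learning of VC classes up to logarithms, using an average over all subsamples of a given size. Lower bounds on the number of calls are known for differentially private procedures [11, 18]. They have a different origin, as they hold for randomized procedures, whereas one random call solves our problem. The randomness needed for privacy and replicability is studied in [9]. We know of no earlier lower bound on the cost of symmetry for uniform stability.

Our use of Ramsey's theorem to make an algorithm depend only on ranks follows [13, 20] and, for thresholds, Alon, Livni, Malliaris and Moran [1]. Our construction uses a soft-covering argument in the manner of Wyner [19].

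Section 2 fixes the model and Section 3 bounds the number of calls. Section 4 treats ensembles over VC classes, and Section 5 lists what remains open.

## 2 Notations and Definitions

Let $\mathcal X$ be countably infinite and let $\mathcal Z=\mathcal X\times\{0,1\}$. A hypothesis is a function $f:\mathcal X\to[0,1]$, and its cost at $(x,y)$ is $|f(x)-y|$. We write $R(f)$ for its expected cost under a distribution $D$, and $R_m(f)$ for its average cost on the sample $S\in\mathcal Z^m$.

A deterministic algorithm $S\mapsto f_S$ is *symmetric* if permuting $S$ does not change $f_S$. It is *$\beta$-stable* if
$$\sup_x|f_S(x)-f_{S'}(x)|\le\beta$$
whenever $S$ and $S'$ differ in one entry. This is the uniform stability of [5] for our cost. Using the squared cost instead changes $\beta$ by a factor of at most 2.

A *data set* is a finite multiset of examples. A *base algorithm* $A$ is any map from data sets to hypotheses.

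**Definition 1 (Wrapper)** *A wrapper $W$ with $N$ calls is a deterministic procedure that receives $S\in\mathcal Z^m$, calls $A$ on at most $N$ data sets, and returns a hypothesis $W^A(S)$.*

- *It is symmetric, or $\beta$-stable, if $S\mapsto W^A(S)$ is so for every $A$.*
- *It is non-adaptive if the data sets that it submits depend only on $S$.*
- *It is $k$-faithful if the following holds for all $A$, $D$ and hypotheses $g$. If $\mathbf P_{T\sim D^j}[A(T)=g]\ge9/10$ for every $j\ge k$, then*
$$\mathbf E_{S\sim D^m}|W^A(S)(x)-g(x)|\le1/4\quad\text{for every }x.$$

Faithfulness constrains the wrapper only when the box reliably gives the same answer at every sample size from $k$ on. A wrapper may submit data sets of any size, may invent examples, and may combine the answers in any way.

In Section 3 we identify $\mathcal Z$ with $\mathbb N=\{1,2,\dots\}$, so that samples can be sorted. A *pattern* is a subset $q$ of $[m]=\{1,\dots,m\}$, also viewed as an increasing vector. The data set $S_q$ consists of the entries of the sorted sample whose ranks lie in $q$.

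The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $c_k,C_k$ depend only on $k$.

## 3 Main result

**Theorem 2** *There is an absolute constant $\beta_0>0$ such that the following holds for all $0<\beta\le\beta_0$ and $k,m\ge1$.*

*(a) Every symmetric, $\beta$-stable, $k$-faithful wrapper satisfies $m>k/(12\beta)$ and*
$$N\ge\left(\frac{c\,m}{k\ln(m/k)}\right)^{k/2}.\tag{1}$$

*(b) If it is also non-adaptive, then*
$$N\ge c_k\left(\frac{\min\{m,\sqrt m/\beta\}}{\ln m}\right)^{k}.\tag{2}$$

*(c) If $m\ge4k/\beta$ and $0<\eta\le1/10$, there is a non-adaptive, symmetric, $\beta$-stable, $k$-faithful wrapper with*
$$N\le\left(\frac C\beta\right)^k\left(\frac{(m/k)^{k/2}}{\eta^2}+\frac{\ln m}\beta\right).\tag{3}$$
*For all $A$ and $D$, it satisfies $\mathbf E\,R(W^A(S))\le\mathbf E_{T\sim D^k}R(A(T))+\eta$.*

For fixed $\beta$ and $m/k\to\infty$, (1) and (3) show that the optimal number of calls is $\binom mk^{1/2+o(1)}$. For fixed $k$ and $4k/m\le\beta\le\beta_0$, inequality (2) is tight up to logarithmic factors. It is matched by (3) when $\beta\ge m^{-1/2}$, and otherwise by complete subbagging, which is $k/m$-stable.

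The proof rests on three lemmas. The first says that a stable wrapper must pay attention to small data sets. The second says that, on a suitable domain, a symmetric wrapper selects these by rank. The third measures how far selection by rank is from independent sampling.

Fix $x_0\in\mathcal X$ and put $J=12\beta m$. For a family $\mathcal G$ of finite subsets of $\mathcal Z$, let $A_{\mathcal G}$ return the constant 1 on members of $\mathcal G$, and the constant 0 on every other data set. Write $W(\mathcal G,S)=W^{A_{\mathcal G}}(S)(x_0)$.

**Lemma 1** *Let $W$ be $\beta$-stable and $k$-faithful, and let $D_0$ have finite support. Suppose that $\mathbf P_{T\sim D_0^j}[T\in\mathcal G]\ge9/10$ for all $k\le j<J$. Then*
$$\mathbf E_{S\sim D_0^m}\left[W(\mathcal G,S)-W(\emptyset,S)\right]\ge1/4.$$

**Proof:** Consider the runs of $W$ with $A_{\mathcal G}$ on samples from the support of $D_0$. Only finitely many examples appear in their calls, so we can choose $z^*$ that does not. Let $A$ return 1 on data sets containing $z^*$, and agree with $A_{\mathcal G}$ elsewhere. These runs are unchanged when $A$ replaces $A_{\mathcal G}$.

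Put $\theta=\min\{1,1/(4\beta m)\}$ and $D=(1-\theta)D_0+\theta\delta_{z^*}$. A sample from $D$ of size $j\ge J$ misses $z^*$ with probability at most $e^{-3}$. Together with the assumption on $\mathcal G$, this shows that $A$ returns 1 with probability at least $9/10$ at every size $j\ge k$. By faithfulness, $\mathbf E_{S\sim D^m}W^A(S)(x_0)\ge3/4$.

A sample from $D_0^m$ is turned into one from $D^m$ by $m\theta\le1/(4\beta)$ replacements on average. Stability therefore gives $\mathbf E_{D_0^m}W(\mathcal G,S)\ge1/2$. Faithfulness for $A_\emptyset$ gives $\mathbf E_{D_0^m}W(\emptyset,S)\le1/4$. ◇

For an $m$-element set $S$, let $\mathcal T(S)$ be the collection of data sets that $W$ submits to $A_\emptyset$ when $S$ is given in increasing order.

**Lemma 2** *There are an infinite set $V\subset\mathcal Z$ and a family $Q$ of at most $N$ patterns with the following property. For every $m$-element set $S\subset V$, the subsets of $V$ of size at most $m$ that belong to $\mathcal T(S)$ are exactly the sets $S_q$, $q\in Q$.*

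**Proof:** Ramsey's theorem states that any finite colouring of the $r$-element subsets of an infinite set is constant on the $r$-element subsets of some infinite subset.

Colour $U=\{u_0<\dots<u_m\}$ by the set of indices $i$ such that $u_i$ occurs in a member of $\mathcal T(U\setminus\{u_i\})$ of size at most $m$. Let $V'$ be an infinite set on which the colour is constant.

Suppose this colour contains $i$. Choose $S\subset V'$ so that more than $Nm$ points of $V'\setminus S$ have exactly $i$ elements of $S$ below them. All these points occur in members of $\mathcal T(S)$ of size at most $m$, which is impossible. The colour is therefore empty, and the subsets in question are contained in $S$.

Now colour each $m$-element set $S\subset V'$ by $\{q:S_q\in\mathcal T(S)\}$, and apply Ramsey's theorem again. ◇

Let $U_{(1)}<\dots<U_{(m)}$ be a sorted uniform sample from $[0,1]$. Let $\pi_j$ be the law of a sorted uniform sample of size $j$. For $|q|=j$, let $\Lambda_q$ be the density of $(U_{(i)})_{i\in q}$ with respect to $\pi_j$.

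**Lemma 3** *Let $1\le j\le m/2$. For an absolute constant $C_0$ and every pattern $q$ of size $j$,*
$$\int\min\{1,\Lambda_q\}\,d\pi_j\le\omega(j):=\left(C_0\,\frac jm\ln\frac{em}j\right)^{j/2}.\tag{4}$$
*If $q$ is uniform among the patterns of size $j$, then*
$$\mathbf E_q\Lambda_q=1\qquad\text{and}\qquad\mathbf E_q\int\Lambda_q^2\,d\pi_j\le(Cm/j)^{j/2}.\tag{5}$$

**Proof:** Put $\ell=m-j$. Let $b_0,\dots,b_j$ count the ranks before, between and after the elements of $q$, so that $\sum_i b_i=\ell$. Let $p_0,\dots,p_j$ be the lengths of the intervals into which the $j$ points cut $[0,1]$. The formula for the density of order statistics and the Dirichlet integral give
$$\Lambda_q=\binom mj\,\ell!\prod_{i=0}^j\frac{p_i^{b_i}}{b_i!},\qquad
\int\prod_ip_i^{\alpha_i}\,d\pi_j=\frac{j!\prod_i\Gamma(\alpha_i+1)}{\Gamma(\sum_i\alpha_i+j+1)}.$$

Write $\Gamma(y+1)=(y/e)^y\gamma(y)$. Then $\gamma\ge1$, and Stirling's formula gives $c\sqrt{1+y}\le\gamma(y)\le C\sqrt{1+y}$ for $y\ge0$. For $0<s\le1$ the powers $(y/e)^y$ cancel, leaving
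$$\int\Lambda_q^s\,d\pi_j=\binom mj^s\,\frac{\gamma(\ell)^s\prod_i\gamma(sb_i)}{\gamma(s\ell)\prod_i\gamma(b_i)^s}\;\prod_{i=1}^j\frac i{s\ell+i}.$$
The last product is at most $(1+s\ell/j)^{-j}$. The inequality of arithmetic and geometric means gives $\prod_i(1+sb_i)\le(1+s\ell)(1+s\ell/j)^j$. Since also $\gamma(\ell)\le C\binom mj$, we get
$$\int\Lambda_q^s\,d\pi_j\le C^j\binom mj^{2s}(1+s\ell/j)^{-j/2}.$$
Take $s=1/\ln(em/j)$, so that $\binom mj^s\le e^j$. Then (4) follows from $\min\{1,\Lambda_q\}\le\Lambda_q^s$ and $\ell\ge m/2$.

For (5), observe that $\Lambda_q/\binom mj$ is the multinomial probability of $b$ with parameters $(\ell,p)$. These probabilities sum to 1 over $q$, which is the first claim.

Each of them equals a product of Poisson probabilities with means $\ell p_i$, divided by the probability that a Poisson variable of mean $\ell$ equals $\ell$. Poisson probabilities with mean $\lambda$ are at most $C/\sqrt\lambda$, and the divisor is at least $c/\sqrt\ell$. Each multinomial probability is thus at most $C^j\ell^{-j/2}\prod_ip_i^{-1/2}$, and so is the sum of their squares. The Dirichlet integral gives $\int\prod_ip_i^{-1/2}d\pi_j\le C^jj^{j/2}$. Hence
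$$\mathbf E_q\int\Lambda_q^2\,d\pi_j\le\binom mjC^j(j/\ell)^{j/2},$$
which implies the second claim. ◇

We choose $\beta_0$ so small that $12\beta_0\le1/2$ and $\omega$ decreases on $(0,12\beta_0m]$. This is possible because $u\ln(C_0u\ln(e/u))$ decreases near $u=0$.

We need a discrete form of (4). Let $D_0$ be uniform on a set $V_0=\{v_1<\dots<v_n\}\subset V$, and give $v_i$ the *position* $i/n$. Samples from $D_0$ are obtained by rounding uniform variables up to the next position. Let $P_q^n$ be the law of $S_q$, and $\pi_j^n$ the law of a data set drawn from $D_0^j$.

Cell averages of a density converge to it in $L^1$. So $\sum_T\min\{P_q^n(T),\pi_j^n(T)\}$ converges to the integral in (4) as $n\to\infty$. We take $n$ so large that this sum is at most $2\omega(j)$ for all patterns covered by Lemma 3, and that $m$ draws from $D_0$ are distinct with probability at least $0.99$.

For a family $Q'$ of patterns, let $\mathcal G_j(Q')$ consist of the $j$-element sets $T\subset V_0$ such that $P_q^n(T)<\pi_j^n(T)$ for all $q\in Q'$ of size $j$. Then
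$$\mathbf P_{T\sim D_0^j}[T\notin\mathcal G_j(Q')]\le0.01+2|Q'|\omega(j),\qquad
\mathbf P_{S\sim D_0^m}[S_q\in\mathcal G_j(Q')]\le2\omega(j),\tag{6}$$
where the second inequality holds for each $q\in Q'$ of size $j$.

**Proof of part (a)** If $k\ge J$, Lemma 1 applies to $\mathcal G=\emptyset$, which is absurd. So $m>k/(12\beta)$.

Suppose that $N\omega(k)\le1/50$, and put $\mathcal G=\bigcup_{k\le j<J}\mathcal G_j(Q)$. By (6), this family satisfies the assumption of Lemma 1. Also by (6), with probability at least $0.95$ the sample $S$ has distinct entries and no $S_q$ with $q\in Q$ belongs to $\mathcal G$.

On this event, Lemma 2 shows that $\mathcal T(S)$ is disjoint from $\mathcal G$. The runs with $A_{\mathcal G}$ and with $A_\emptyset$ on the sorted sample then agree call by call. By symmetry, $W(\mathcal G,S)=W(\emptyset,S)$. The expectation in Lemma 1 is thus at most $0.05$, a contradiction. Hence $N>1/(50\omega(k))$, which gives (1). ◇

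**Proof of part (b)** We show that only patterns surrounded by many other patterns of $Q$ can matter.

By adjusting $c_k$, we may assume that $m$ is large in terms of $k$ and that $N\le m^k$. In particular $N\omega(3k)\le1/50$. Replacing $\beta$ by $\max\{\beta,m^{-1/2}\}$, we may also assume $\beta\ge m^{-1/2}$. Set
$$K=400k^2,\qquad\tau=\lceil k\log_2m\rceil+2,\qquad\rho=1+\left\lfloor\frac1{20K\tau\beta}\right\rfloor,\qquad w=K(\rho-1).$$
Then $w\le\sqrt m$ and $2\tau w\beta\le1/10$. It suffices to derive a contradiction from
$$N\le c_k\,\rho^km^{k/2}\tag{7}$$
for a small enough $c_k$.

*Step 1: shifting ranks.* Cut $[m]$ into $K$ segments, rank $i$ belonging to segment $\lceil Ki/m\rceil$. For $\xi\in\{0,\dots,\rho-1\}^K$, define the increasing map
$$\sigma_\xi(i)=i+\xi_1+\dots+\xi_{\lceil Ki/m\rceil}.$$
Let $a(q)=\mathbf P_\xi[\sigma_\xi(q)\in Q]$ for uniform $\xi$, and call $q$ *heavy* if $a(q)\ge1/2$. Since $\sigma_\xi$ is injective, $\sum_qa(q)\le N$. The sum of $a(q)^\tau$ over patterns that are not heavy is therefore at most $2^{1-\tau}N<1$. So we can fix $\xi^1,\dots,\xi^\tau$ such that
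$$Q^*=\{q:\sigma_{\xi^l}(q)\in Q\text{ for all }l\le\tau\}$$
contains only heavy patterns. Note that $|Q^*|\le N$.

*Step 2: heavy patterns cluster.* Call $q$ *spread* if it meets at least $k$ segments. In that case $\sigma_\xi(q)$ determines $k$ coordinates of $\xi$ once the others are given, so each of its values has probability at most $\rho^{-k}$. A heavy spread pattern therefore has at least $\rho^k/2$ members of $Q$ of its own size within $\ell_\infty$ distance $\sqrt m$.

For each size $j$, take a maximal family of heavy spread patterns at mutual distances greater than $2\sqrt m$, and call them *centres*. There are at most $2N\rho^{-k}$ centres of size $j$. Every heavy spread pattern is within $2\sqrt m$ of a centre.

*Step 3: the base algorithm.* Choose $V_0$ with $n$ large, leaving at least $\rho$ points of $V$ below $v_1$ and between any two consecutive $v_i$. Define $\mathcal G$ to consist of the following subsets of $V_0$, of sizes $j\in[k,J)$.

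- For $j\ge3k$, take the members of $\mathcal G_j(Q^*)$.
- For $j<3k$, take the sets whose positions $u_1<\dots<u_j$ are more than $2/K$ apart and satisfy $\|u-q/m\|_\infty>5/\sqrt m$ for every centre $q$ of size $j$.

For $j<3k$, a sample from $D_0^j$ falls outside $\mathcal G$ with probability at most
$$\binom j2\left(\frac4K+\frac1n\right)+2N\rho^{-k}\,j!\left(\frac{10}{\sqrt m}+\frac1n\right)^j\le0.05+C_kN\rho^{-k}m^{-k/2}.$$
By (7) this is at most $0.1$. For $j\ge3k$ we use (6). So $\mathcal G$ satisfies the assumption of Lemma 1.

The Dvoretzky–Kiefer–Wolfowitz inequality [12] gives $\max_i|U_{(i)}-i/m|\le2/\sqrt m$ with probability at least $1-2e^{-8}$. For $n\ge\sqrt m$, the entry of rank $i$ then has a position within $3/\sqrt m$ of $i/m$. On this event, consider $q\in Q^*$ with $k\le|q|<3k$.

- If $q$ is not spread, two of its ranks share a segment. Two positions in $S_q$ are then within $1/K+6/\sqrt m\le2/K$ of each other.
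- If $q$ is spread, the positions of $S_q$ are within $5/\sqrt m$ of $q'/m$ for some centre $q'$.

In both cases $S_q\notin\mathcal G$. Applying (6) to the larger patterns, we find that with probability at least $0.9$,
$$S\text{ has distinct entries and }S_q\notin\mathcal G\text{ for all }q\in Q^*.\tag{8}$$

*Step 4: erasing $\mathcal G$.* Fix $S$ satisfying (8). For each $l\le\tau$, form $S^l$ as follows. For every segment $r$, insert $\xi^l_r$ points of $V\setminus V_0$ immediately before the first entry of that segment. Then keep the $m$ smallest points.

Up to order, $S^l$ arises from $S$ by at most $w$ replacements. An entry of rank $i$ in $S$, if kept, has rank $\sigma_{\xi^l}(i)$ in $S^l$. By Lemma 2, every member of $\mathcal G\cap\mathcal T(S^l)$ is therefore a set $S_q$ with $\sigma_{\xi^l}(q)\in Q$.

Put $\mathcal G^0=\mathcal G$ and $\mathcal G^l=\mathcal G^{l-1}\cap\mathcal T(S^l)$. By (8), $\mathcal G^\tau=\emptyset$. Since $W$ is non-adaptive, its calls on the sorted sample $S^l$ are always $\mathcal T(S^l)$. Hence $W(\mathcal G^{l-1},S^l)=W(\mathcal G^l,S^l)$, and stability and symmetry give
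$$|W(\mathcal G^{l-1},S)-W(\mathcal G^l,S)|\le2w\beta.$$
Summing over $l$ yields $|W(\mathcal G,S)-W(\emptyset,S)|\le0.1$. The expectation in Lemma 1 is thus at most $0.2$, a contradiction. ◇

**Proof of part (c)** All patterns now have size $k$. Put $r=\lceil8/\beta\rceil$. The *gap vector* of $q$ is $(q_1,q_2-q_1,\dots,q_k-q_{k-1})$.

Partition $\mathbb Z^k$ into cubes of side $r$ by a grid with a uniformly random offset. Independently draw a uniform pattern, and let the *block* $B$ consist of all patterns whose gap vectors lie in the same cube as its gap vector. Then $|B|\le r^k$. Moreover, a uniform element of $B$ is a uniform pattern, independent of the offset.

For $a,a'\in[m]$, let $\sigma$ be the increasing bijection from $[m]\setminus\{a\}$ to $[m]\setminus\{a'\}$. Let $\lambda_\sigma(B)$ be the fraction of $q\in B$ such that $a\in q$ or $\sigma(q)\notin B$. When $a\notin q$, applying $\sigma$ changes at most two coordinates of the gap vector, each by one. Therefore
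$$\mathbf E\lambda_\sigma(B)\le k/m+2/r\le\beta/2.$$

Draw independent blocks $B_1,\dots,B_M$. Let $\mu$ be the average of the uniform distributions on them, and put $\bar\Lambda=\sum_q\mu(q)\Lambda_q$. Chernoff's bound and (5) give
$$\mathbf P\Big[\max_\sigma\frac1M\sum_l\lambda_\sigma(B_l)>\beta\Big]\le m^2e^{-M\beta/6},\qquad
\mathbf E\int(\bar\Lambda-1)^2d\pi_k\le\frac{(Cm/k)^{k/2}}M.$$
Take $M=\lceil3\eta^{-2}(Cm/k)^{k/2}+6\beta^{-1}\ln(3m^2)\rceil$. We can then fix blocks for which the maximum is at most $\beta$ and the integral is at most $\eta^2$. Define
$$W^A(S)=\sum_q\mu(q)\,A(S_q).$$
This wrapper is symmetric and non-adaptive. It makes at most $Mr^k$ calls, which gives (3).

If $S$ and $S'$ differ in one entry, there are $a,a'$ such that $S'_{\sigma(q)}=S_q$ whenever $a\notin q$. In the two averages over $B_l$, all but a fraction $\lambda_\sigma(B_l)$ of the terms are thus matched with equal terms. So $W$ is $\beta$-stable.

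Finally, any $D$ is the image of the uniform law under a nondecreasing map. For $S\sim D^m$ and $q\sim\mu$, the law of $S_q$ is therefore within $\eta$ in total variation of the law of a data set drawn from $D^k$. Faithfulness and the risk bound follow by convexity. ◇

## 4 Size of Stable Ensembles

### 4.1 Definitions

Theorem 2 concerns a box about which the wrapper knows nothing. We now give the learner full knowledge of a class $H\subset\{0,1\}^{\mathcal X}$ and unlimited computation, and ask only for small risk.

An *ensemble learner of size $N$* is a deterministic algorithm whose every output is a convex combination of at most $N$ members of $H$. The members and the weights may depend on the sample in any way. The learner is *accurate* if $\mathbf E\,R(f_S)\le1/20$ for every $D$ under which some member of $H$ has risk zero.

### 4.2 Size study

**Theorem 3** *Let $d\ge1$ and $0<\beta\le2^{-23}$.*

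*(a) There is a class $H_d$ of VC dimension $d$, depending only on $d$, for which every accurate, symmetric, $\beta$-stable ensemble learner, at any sample size $m$, has size*
$$N\ge\min\{4^d,\;2^{d-24}/\beta\}.$$

*(b) For every class of VC dimension $d$ and every $m\ge Cd/\beta$, there is an accurate $\beta$-stable ensemble learner of size $\lceil1/\beta\rceil$. There is also a symmetric one of size at most $C2^d/\beta^2$.*

**Proof of part (a)** The domain consists of $d$ *lines* $\{i\}\times\mathbb N$, together with one point $x_F$ for each set $F\subset\mathbb N^d$ with $|F|<2^d$. For $t\in\mathbb N^d$, define
$$h_t(i,v)=\mathbf 1[v\ge t_i],\qquad h_t(x_F)=\mathbf 1[t\in F],$$
and let $H_d=\{h_t:t\in\mathbb N^d\}$.

The $d$ points $(i,1)$ are shattered, and a shattered set has at most one point on each line. If a shattered set of size $e$ contains $x_F$, then $2^{e-1}\le|F|<2^d$, so $e\le d$. The VC dimension is therefore $d$.

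Write $f_S=\sum_t\mu_S(t)h_t$, so that $f_S(x_F)=\mu_S(F)$. Suppose that $S$ and $S'$ differ, up to order, by $u$ replacements. The positive part of $\mu_S-\mu_{S'}$ has at most $N$ atoms. Evaluating the two outputs at $x_F$, where $F$ consists of the $2^d-1$ largest of these atoms (or all, if there are fewer), gives
$$\|\mu_S-\mu_{S'}\|_{TV}\le u\beta',\qquad\text{where }\beta'=\beta\max\Big\{1,\frac N{2^d-1}\Big\}.\tag{9}$$
Put $L=512$ and $\delta=1/(16L)$. If $2L\beta'>\delta$, then $\beta'>2^{-23}\ge\beta$, and hence $N\ge2^{d-24}/\beta$. We assume from now on that $2L\beta'\le\delta$, and prove $N\ge4^d$.

*Step 1: the sample is large.* This is a simple case of the lower bound in [6]. Draw inputs uniformly from the points $(i,1)$, labelled by a fixed vector in $\{0,1\}^d$. Flipping the $i$th label changes $m/d$ examples on average. The expected errors at $(i,1)$ before and after the flip therefore sum to at least $1-\beta m/d$. Averaging over $i$ and the labels gives $1/20\ge(1-\beta m/d)/2$. In particular, $\kappa:=m/(2d)\ge1/(4\beta)$.

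*Step 2: reduction to ranks.* Let $m_i$ be the number of examples of $S$ on line $i$. Let $g_i(t)$ be the number of these on which $h_t$ is 0. Let $\nu_S$ be the law of $g(t)\in\{0,\dots,m\}^d$ when $t\sim\mu_S$. It has at most $N$ atoms.

An $m$-element set of integers and a *count vector* $(a_1,b_1,\dots,a_d,b_d)$ with sum $m$ define a *standard sample*. The smallest $a_1$ integers go on line 1 with label 0, the next $b_1$ go on line 1 with label 1, and so on through line $d$.

Partition the probability measures on $\{0,\dots,m\}^d$ into finitely many cells of total variation diameter at most $\delta$. Colour each $m$-element set by listing the cell of $\nu_S$ for every count vector. By Ramsey's theorem there is an infinite set $V$ such that
$$\|\nu_S-\nu_{S'}\|_{TV}\le\delta\tag{10}$$
for any two standard samples built from $V$ with the same count vector.

*Step 3: a sample with many active lines.* Take successive subsets $V_1<\dots<V_d$ of $V$, each of size $2n+L$. Place $V_i$ on line $i$. Label its first $n$ points 0 and its next $n$ points 1, and keep the last $L$ in reserve. Let $D$ be uniform on the labelled points. Some member of $H_d$ has risk zero under $D$.

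Call line $i$ *active* for $g$ if $L\le g_i<m_i$. Call it *thin* if one of the two labels occurs on it fewer than $\kappa/2$ times in $S$. By Chebyshev's inequality, a given line is thin with probability at most $8/\kappa\le32\beta$.

Since $L\le\kappa/4$, the hypothesis $h_t$ makes at least $\kappa/4$ training errors on every line that is neither thin nor active for $g(t)$. The fraction of such lines is thus at most $8R_m(h_t)$. Also, $\mathbf E_{t\sim\mu_S}R_m(h_t)=R_m(f_S)$. Stability gives $\mathbf E R_m(f_S)\le\mathbf E R(f_S)+\beta$ [5, Lemma 1].

The expected fraction of inactive lines is therefore at most $0.4+40\beta$. For large $n$ we can fix a sample $S$ with distinct entries such that
$$\sum_{i=1}^d\nu(\text{line }i\text{ is active})\ge d/2,\qquad\text{where }\nu=\nu_S.\tag{11}$$
This sample is standard.

*Step 4: sliding one line.* Fix a line $i$ with $m_i\ge1$. List its sample points followed by its reserve points as $v_1<\dots<v_{m_i+L}$. For $1\le u\le L$, form $S'$ by using $v_{u+1},\dots,v_{u+m_i}$ on this line, with label 0 on the first $a_i$ and label 1 on the rest.

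The sample $S'$ is standard and has the same count vector as $S$. Each unit of sliding takes at most two replacements, one for each label. So (9) gives $\|\mu_S-\mu_{S'}\|_{TV}\le\delta$.

Suppose that $t$ has rank vector $g$ with respect to $S$ and that line $i$ is active for $g$. Then its rank vector with respect to $S'$ is $g-ue_i$, where $e_i$ is the $i$th unit vector. Combining this with (10), we obtain
$$\sum_{g:\ i\text{ active}}\big(\nu(g)-\nu(g-ue_i)\big)_+\le2\delta.$$

Consequently, among the vectors $g$ for which $i$ is active, those with $\nu(g-ue_i)<\nu(g)/2$ for some $u\le L$ have total mass at most $4L\delta=1/4$. For each of the others, the conditional probability of $g_i$ given the remaining coordinates is at most $2/L=2^{-8}$.

We finish as in the entropy proof of the Loomis–Whitney inequality. For $g\sim\nu$, the chain rule and (11) give
$$\log_2N\ge\mathsf H(g)\ge\sum_{i=1}^d\mathsf H\big(g_i\mid(g_l)_{l\ne i}\big)\ge8\left(\frac d2-\frac d4\right)=2d.$$
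Thus $N\ge4^d$. ◇

**Proof of part (b)** Let $A$ be an empirical risk minimizer whose choice depends only on the data set. By the classical VC bound, its expected risk is at most $1/40$ for some sample size $k\le Cd$ whenever a member of $H$ has risk zero. Averaging $A$ over $\lceil1/\beta\rceil$ disjoint blocks of size $k$ gives the first learner.

For the second, start from complete subbagging, which is $\beta/2$-stable once $m\ge2k/\beta$. We sparsify its output as in [14]. The dual class of $H$ has VC dimension less than $2^{d+1}$ [2]. For a set system of VC dimension $v$, every finitely supported distribution is approximated within $\varepsilon$ on all sets by the uniform distribution on a multiset of size at most $C(v+1)/\varepsilon^2$ [10].

Hence every convex combination of members of $H$ is within $\beta/4$, at every $x$, of an average of at most $C2^d/\beta^2$ members. Fix one such average for each output of complete subbagging. The resulting learner is symmetric and $\beta$-stable, and its expected risk is at most $1/40+\beta/4\le1/20$. ◇

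### 4.3 Discussion

For fixed $\beta$, Theorem 3 determines the worst-case size of a symmetric stable ensemble up to a constant factor: it is $2^d$. The hypothesis class is absent from the generalization bounds of [5], but its dimension reappears, exponentially, in the size of the ensembles covered by their framework.

Both theorems also limit the use of randomness. Suppose a learner picks one member of $H_d$ using $b$ fair coin flips, and that its prediction probabilities are accurate, symmetric and $\beta$-stable. Averaging over the flips gives an ensemble of size $2^b$. For $2^{-d}\le\beta\le2^{-23}$, it follows that
$$b\ge d+\log_2(1/\beta)-24.$$
An order-dependent learner needs only $\lceil\log_2(1/\beta)\rceil$ flips to select a block. In the same way, (1) holds with $2^bN$ in place of $N$ for a wrapper that uses $b$ flips and whose mean output is symmetric, stable and faithful.

The two theorems have different scopes. Theorem 2 allows any way of combining the answers, but asks for faithfulness to the box. Theorem 3 asks only for small risk, but is restricted to convex combinations. Both use an infinite domain and a distribution chosen against the algorithm.

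## 5 Conclusion and future work

With either randomness or the order of the sample available, a black box can be stabilized in at most $\lceil1/\beta\rceil$ calls. With neither, the number of calls is exponential in the sample size that the box needs. We have found its exponent for all wrappers when $\beta$ is a small constant and $m/k\to\infty$, and for non-adaptive wrappers when $k$ is fixed and $4k/m\le\beta\le\beta_0$.

Three questions remain open. We do not know whether adaptive wrappers can beat (2) when $\beta$ decreases polynomially in $m$. For $\beta\ge2^{-d}$, the bounds of Theorem 3 differ by a factor of order $1/\beta$. Finally, our arguments give no useful estimate on finite domains of moderate size, and it would be interesting to know how the cost of symmetry grows with the number of bits in an example.

## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

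[2] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

[3] R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

[4] G. Blom. Some properties of incomplete U-statistics. *Biometrika*, 63(3):573–580, 1976.

[5] O. Bousquet and A. Elisseeff. Algorithmic stability and generalization performance. In *Advances in Neural Information Processing Systems 13*, 2001.

[6] Y. Dagan and V. Feldman. PAC learning with stable and private predictions. In *COLT*, 2020.

[7] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[8] A. Elisseeff, T. Evgeniou, and M. Pontil. Stability of randomized learning algorithms. *Journal of Machine Learning Research*, 6:55–79, 2005.

[9] M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

[10] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

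[11] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

[12] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[13] S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32(4):938–949, 1985.

[14] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

[15] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[17] J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25(131):1–35, 2024.

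[18] G. F. Steinke and T. Steinke. Privately estimating black-box statistics. Preprint, 2025.

[19] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.

[20] A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28(3):615–628, 1981.
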